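# Recovery Time Replaces the Horizon in Stochastic Shortest Path Problems with Positive Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dijkstra's algorithm solves a stochastic shortest path (SSP) problem in near-linear time if every outcome of an optimal action lowers the cost-to-go. Once setbacks are possible, the standard guarantee is that of value iteration, whose number of sweeps grows with the horizon, that is, the number of steps needed to reach the goal. For explicitly given SSP problems with positive costs and a proper policy, we show that the horizon can be replaced by the *recovery time* $R$ of an optimal policy. This is the number of steps after which, except with inverse-polynomial probability, the cost-to-go stays below its initial value by an inverse-polynomial margin. Without knowing $R$, a deterministic algorithm finds and certifies a proper $\epsilon$-optimal policy in $\tilde O(mR)$ operations, where $m$ is the number of transitions. Up to logarithmic factors, this matches both Dijkstra's algorithm on deterministic problems and the horizon bound for value iteration. The time is near-linear whenever the outcomes of each optimal action differ in cost-to-go by at most a constant times the smallest action cost. The dependence on $R$ is nearly optimal for algorithms that change values only by Bellman backups.

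## Introduction

An algorithm that solves a stochastic shortest path (SSP) problem by Bellman backups must decide which state to back up next, and when to stop. For problems with positive action costs, Hansen and Abdoulahi (2015) answer the second question. A Bellman residual below the smallest action cost proves that the greedy policy is proper, and it bounds the policy's suboptimality. They also observe that a good ordering of backups speeds up convergence, and they design their variant of LAO* accordingly. We ask how soon their test can be made to succeed.

There are two classical answers. Value iteration, started from an upper bound, needs $\tilde O(H)$ sweeps, where the horizon $H$ bounds the expected number of steps an optimal policy takes to reach the goal. Dijkstra's algorithm needs one pass, but it requires a *consistently improving* optimal policy, one for which every possible transition lowers the optimal cost-to-go (Bertsekas 2012; Vladimirsky 2008). A robot that occasionally slips one cell backward already violates this condition.

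Many algorithms try to bridge the gap by prioritizing backups (Moore and Atkeson 1993; McMahan and Gordon 2005; Wingate and Seppi 2005). They are often effective, and some reduce to Dijkstra's algorithm on deterministic problems, but we know of no near-linear bound for them when setbacks are allowed. Topological value iteration (Dai et al. 2011) gives no speedup inside a strongly connected component. Interior-point methods depend only logarithmically on the horizon, but their general bounds are at least quadratic in the number of states (van den Brand et al. 2021).

Our contribution is an algorithm whose running time depends on how long an optimal policy takes to make *lasting progress*. We call this the recovery time. It equals 1 for deterministic problems, and it never exceeds the horizon by more than a logarithmic factor. If the smallest action cost is 1 and the outcomes of each optimal action differ in cost-to-go by at most $\sigma\ge1$, it is $\tilde O(\sigma^2)$. Nothing is assumed about suboptimal actions, which may have very costly outcomes or form improper policies.

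The algorithm visits intervals of *values* in a fixed recursive order. A state whose value lies above the current interval is backed up only if its residual is a sufficient fraction of its distance from the interval. This rule limits the work on every instance. The recovery time is used only to prove accuracy, and the residual test removes the need to know it.

The result has two main limitations. It concerns an explicitly given state space, so it does not bound the number of states a heuristic search expands. Also, if an optimal policy has a substantial chance of being sent back to the start, its recovery time can be as large as its horizon.

We first review the convergence test and define recovery time. We then present the algorithm, show that its bound is nearly tight, and give a companion result for problems in which all policies are proper.

## SSP problems and value iteration

An SSP problem has a set $S$ of $n$ non-goal states and a set $G$ of absorbing, zero-cost goal states. Each $i\in S$ has a finite action set $A(i)$, with costs $g_i^a$ and transition probabilities $P^a_{ij}$. Let $m$ be the number of triples $(i,a,j)$ with $i\in S$ and $P^a_{ij}>0$.

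A stationary deterministic policy $\mu$ is *proper* if it reaches $G$ with probability 1 from every state. We write $g_\mu$ for its cost vector, $P_\mu$ for its transition matrix restricted to $S$, and $J_\mu$ for its cost-to-go function, which is zero on $G$.

Throughout, we assume that a proper policy exists and that action costs are positive. We scale them so that the smallest is 1. The optimal cost-to-go function $J^*$ is then attained by a proper policy and satisfies $J^*=TJ^*$ (Bertsekas and Tsitsiklis 1991), where

$$(TJ)(i)=\min_{a\in A(i)}\Big\{g_i^a+\sum_{j\in S}P^a_{ij}J(j)\Big\}. \tag{1}$$

A *backup* of state $i$ replaces $J(i)$ by $(TJ)(i)$. For $0<\epsilon\le1$, a policy is $\epsilon$-optimal if $J_\mu\le J^*+\epsilon$ at every state.

Let $B=\max_iJ^*(i)$. The notation $\tilde O$ hides powers of $\log(2mB/\epsilon)$. We count arithmetic operations, including comparison and rounding.

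### Error bounds

We use the residual test in a two-sided form. The upper bound is essentially that of Hansen and Abdoulahi (2015), and the lower bound is of the kind given by Hansen (2011).

**Lemma 1.** *Let $U\ge0$, let $\mu$ be greedy with respect to $U$, and suppose that $\bar c=\max_i|(TU)(i)-U(i)|<1$. Then $\mu$ is proper and*

$$\frac{U}{1+\bar c}\;\le\; J^*\;\le\; J_\mu\;\le\;\frac{U}{1-\bar c}. \tag{2}$$

*Proof.* Since every cost is at least 1, we have $(1-\bar c)g_\mu+P_\mu U\le U$. Iterating gives $(1-\bar c)J_\mu\le U$. Thus $J_\mu$ is finite and $\mu$ is proper. For an optimal policy $\nu$, we have $U\le(1+\bar c)g_\nu+P_\nu U$. Iterating, and using $P_\nu^kU\to0$, gives $U\le(1+\bar c)J^*$. □

### Recovery time

Let $X_0,X_1,\ldots$ be the trajectory of a proper policy $\mu$. We write $\Pr_i$ and $\mathbb E_i$ when $X_0=i$.

**Definition.** For an integer $\ell\ge4$, the *recovery time* $R_\ell(\mu)$ is the least integer $R\ge1$ such that, for every $i\in S$,

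$$\Pr\nolimits_i\big[\,J_\mu(X_t)>J_\mu(i)-2^{-\ell}\text{ for some }t\ge R\,\big]\le2^{-9\ell}. \tag{3}$$

The parameter $\ell$ is a number of bits of precision, and will normally be $O(\log(2mB/\epsilon))$.

**Lemma 2.** *Let $\mu$ be an optimal policy, and let $2^\ell>B$.*

1. *If every transition of $\mu$ from a non-goal state lowers $J^*$ by at least $2^{-\ell}$, as it does in a deterministic problem, then $R_\ell(\mu)=1$.*
2. *If $\mu$ takes at most $H$ expected steps to reach $G$ from every state, then $R_\ell(\mu)=O(H\ell)$. One can always take $H=B$.*
3. *If, for every $i$, the values of $J^*$ at the outcomes of $\mu(i)$ lie in an interval of length $\sigma\ge1$, then $R_\ell(\mu)=O(\sigma^2\ell)$.*

*Proof.* Part 1 is immediate. For part 2, Markov's inequality shows that each block of $\lceil2H\rceil$ steps reaches $G$ with conditional probability at least $1/2$. So $9\ell$ blocks suffice.

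For part 3, we may assume $\sigma\le B$. The sum of $J^*(X_t)$ and the cost paid before step $t$ is a martingale. Given the past, each increment lies in an interval of length $\sigma$. By the Azuma–Hoeffding inequality (McDiarmid 1989), it rises by at least $s$ in $t$ steps with probability at most $\exp(-2s^2/(t\sigma^2))$.

If $J^*(X_t)>J^*(i)-2^{-\ell}$ with $t\ge1$, then $X_t\notin G$, so the martingale has risen by at least $t-2^{-\ell}\ge t/2$. The probability in (3) is therefore at most

$$\sum_{t\ge R}\exp\big(-t/(2\sigma^2)\big)\le4\sigma^2\exp\big(-R/(2\sigma^2)\big).$$

This is at most $2^{-9\ell}$ for some $R=O(\sigma^2\ell)$. □

The condition of part 3 can often be checked locally. It holds if, from any non-goal outcome of an action, any other given outcome or a goal state can be reached at expected cost at most $\sigma$.

## New ordering of backups

The algorithm takes an integer $\ell\ge4$ with $2^\ell>m$, and a power of two $R$, which is a guess for the recovery time. Set

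$$M=2^\ell,\qquad\theta=2^{-\ell},\qquad\zeta=2^{-9\ell},\qquad\eta=\zeta/R,\qquad\delta=1/(2R).$$

It maintains a cost vector $U$, initially equal to $M$ on $S$. Let $Q(i)$ be $(TU)(i)$ rounded up to a multiple of $\eta$, and let $r(i)=U(i)-Q(i)$. State $i$ is *due* for the interval $[x,y)$ if

$$r(i)>0,\qquad U(i)\ge x,\qquad\text{and}\qquad r(i)\ge\delta\,\big(U(i)-y-\theta\big). \tag{4}$$

**Algorithm 1:** Backups ordered by intervals of values

```
SOLVE(ℓ, R)
    U(i) ← M for every i in S
    SWEEP(0, M)
    return U

SWEEP(x, y)
    z ← (x + y)/2
    if y − x > θ then SWEEP(x, z)
    repeat R times                  // a visit to [x, y)
        simultaneously set U(i) ← Q(i) for all i due for [x, y)
    if y − x > θ then SWEEP(z, y)
```

The intervals form a binary tree with depths $0,\ldots,2\ell$, and they are visited in order of increasing midpoint. Each visit consists of $R$ *rounds*. The entries of $U$ never increase, and each has $O(\ell+\log R)$ bits.

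The left, middle, right traversal was suggested by the succinct tree codings used for parity games (Jurdziński and Lazić 2017). Weighing a residual against the size of a value also appears in the priority rule of McMahan and Gordon (2005).

**Theorem 1.** *For an SSP problem with smallest action cost 1:*

1. *Algorithm 1 updates each state $O(R\ell^2)$ times, and can be implemented in $O(mR\ell^3)$ operations.*
2. *Its output satisfies $U\le J_\mu+2^{-3\ell}$ for every proper policy $\mu$ with $\max_iJ_\mu(i)<M$ and $R_\ell(\mu)\le R$.*

*Proof.* We bound the work first, and then the error.

**1.** Fix a state $i$ and a depth. The intervals of this depth have a common length $h\ge\theta$ and are visited from left to right. When $i$ is updated during a visit to one of them, $[x,y)$, call the value of $U(i)-y-\theta$ just before the update its *height*. Heights are less than $M$, and they never increase from one update to the next.

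By (4), an update of height $s>\theta$ lowers $U(i)$ by at least $\delta s$. The next height is then at most $(1-\delta)s$. So there are at most $1+\ln(M/\theta)/\delta=O(R\ell)$ such updates.

Now consider the first update of height at most $\theta$, during a visit to $[x,y)$. From then on, $U(i)\le y+2h$. By the second condition in (4), state $i$ can be due for at most three later intervals of this depth. This accounts for at most $4R$ further updates. Summing over depths gives $O(R\ell^2)$.

For the implementation, store the expression in braces in (1) for every state and action. When $U(j)$ changes, adjust it in constant time for each transition into $j$, as in the small backups of van Seijen and Sutton (2013). These expressions only decrease, so each adjustment also updates $Q$ in constant time.

Rounds in which no state is due must be skipped. A state with $r(i)>0$ is due exactly for the intervals with

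$$x\le U(i)\qquad\text{and}\qquad y\ge U(i)-\theta-r(i)/\delta.$$

At each depth these intervals form a consecutive range. Hence the next round in which $i$ would be due, if there is one, can be found in $O(\ell)$ operations.

Keep the states in a heap ordered by that round, identified by the interval's midpoint and the round's index. Repeatedly remove and update all states with the smallest key. Then recompute the key of every state whose $U$ or $Q$ changed. Since $\log_2n\le\ell$, an update of $j$ costs $O(\ell)$, plus $O(\ell)$ per transition into $j$. The total is $O(mR\ell^3)$.

**2.** Write $V=J_\mu$ and $e=U-V$. All trajectories follow $\mu$. The error $e$ never increases, and $e\le M$. Call a non-goal state $i$ *inside* $[x,y)$ if $x\le V(i)<y$. All other states, including goal states, are *outside*.

*The effect of one visit.* Suppose a visit to $[x,y)$ begins with $e\le\beta+f$ on $S$. Here $\beta\ge0$ is a constant with $\beta+\zeta\le\theta$, and $f\ge0$ is a function that vanishes on $G$. Let $\tau$ be the first time the trajectory is outside, and put

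$$f_k(i)=\mathbb E_i\big[f(X_{\min(\tau,k)})\big].$$

We claim that after $k\le R$ rounds,

$$e\le\beta+k\eta+(1-\delta)^{-k}f_k. \tag{5}$$

This holds for $k=0$. It holds for outside states at every $k$, because $f_k=f$ there. Assume it holds for some $k<R$, and let $i$ be inside. Using the action $\mu(i)$ in (1) gives

$$Q(i)\le V(i)+\beta+(k+1)\eta+(1-\delta)^{-k}f_{k+1}(i). \tag{6}$$

Let $s=U(i)-V(i)-\beta-(k+1)\eta$, evaluated before round $k+1$. If $s\le0$, the claim already holds for $i$. If $i$ is due, or if $r(i)\le0$, then its new value is at most $Q(i)$ and (6) suffices.

In the remaining case, $U(i)>V(i)\ge x$ and $r(i)>0$, so the third condition in (4) fails. Since $V(i)<y$ and $\beta+(k+1)\eta\le\theta$,

$$r(i)<\delta\big(U(i)-y-\theta\big)\le\delta s.$$

Together with (6), this gives $s\le\delta s+(1-\delta)^{-k}f_{k+1}(i)$, which proves (5) for $k+1$.

Because $R\eta=\zeta$ and $(1-\delta)^R\ge1/2$, the visit ends with

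$$e\le\beta+\zeta+2f_R. \tag{7}$$

*The effect of the recursion.* There are many visits, so the factor 2 in (7) cannot be allowed to compound across all of them. We show that it compounds only once per depth.

Let $K=2^{2\ell+1}$, which exceeds the number of visits. From now on, let $\beta$ denote $3KM\zeta$ times the number of visits completed. At all times,

$$\beta+\zeta\le3K^2M\zeta=12\cdot2^{-4\ell}\le2^{-3\ell}\le\theta, \tag{8}$$

so (7) is available at every visit. For $y>0$, define

$$F_y(i)=\Pr\nolimits_i\big[V(X_t)\ge y\text{ for some }t\ge0\big].$$

This function vanishes on $G$ and equals 1 where $V\ge y$. By the strong Markov property,

$$\mathbb E_i\big[F_y(X_{\min(\tau,R)})\big]\le F_y(i). \tag{9}$$

We prove the following by induction from the leaves. If a call SWEEP$(x,y)$ at depth $d$ begins with

$$e(i)\le\beta+2^dMF_y(i)\quad\text{for all }i\in S\text{ with }V(i)<x, \tag{10}$$

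then it ends with

$$e(i)\le\beta+KMF_y(i)\quad\text{for all }i\in S. \tag{11}$$

Such inequalities remain true once established, since $e$ decreases and $\beta$ increases. The inequality in (10) also holds automatically when $V(i)\ge y$. It therefore holds for all outside states throughout the call.

Suppose first that the interval is a leaf, so that $y=x+\theta$ and $2^{d+1}=K$. Apply (7) with $f=M$ inside and $f=2^dMF_y$ outside. If $i$ and $X_R$ are both inside, then $V(X_R)>V(i)-\theta$. By (3), this has probability at most $\zeta$. Using (9), every inside state satisfies

$$f_R(i)\le M\zeta+2^dMF_y(i).$$

The resulting additive term $\zeta+2M\zeta$ in (7) is covered by the increase in $\beta$. This gives (11) for inside states, and (10) gives it for the others.

Now suppose the interval is not a leaf, and let $z$ be its midpoint. Since $F_z\ge F_y$, condition (10) holds for the left recursive call. That call therefore ends with $e\le\beta+KMF_z$ everywhere. Apply (7) to the visit to $[x,y)$, with

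$$f=KMF_z\ \text{ inside},\qquad f=2^dMF_y\ \text{ outside}.$$

For a state with $x\le V(i)<z$, condition (3) gives

$$\mathbb E_i[F_z(X_R)]=\Pr\nolimits_i\big[V(X_t)\ge z\text{ for some }t\ge R\big]\le\zeta.$$

The stopped trajectory is inside only if it was stopped at step $R$. Hence, by (9),

$$f_R(i)\le KM\zeta+2^dMF_y(i).$$

The additive term $\zeta+2KM\zeta$ in (7) is again covered by the increase in $\beta$. So after the visit,

$$e(i)\le\beta+2^{d+1}MF_y(i)\quad\text{whenever }V(i)<z,$$

where states with $V(i)<x$ are covered by (10). This is condition (10) for the right recursive call. The conclusion of that call is (11), which completes the induction.

At the root, (10) is vacuous, and $F_M=0$ because $V<M$. Thus (8) and (11) give $e\le2^{-3\ell}$. □

The algorithm never determines which states are inside an interval, and it never declares a value final. For an inside state, distance above the interval is a lower bound on the error. Consequently, postponing an update under (4) gives up at most a $\delta$ fraction of that error.

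We now use the convergence test to remove the parameters. This gives the main result.

**Theorem 2.** *There is a deterministic algorithm that, given $\epsilon\in(0,1]$ and an SSP problem that has a proper policy and smallest action cost 1, returns a proper $\epsilon$-optimal policy together with bounds (2) that certify it. For every optimal policy $\mu$ and every integer $\ell\ge4$ with $2^\ell>\max\{m,B,1/\epsilon\}$, it halts within*

$$O\big(m\,R_\ell(\mu)\,\ell^5\big)$$

*operations. It is given none of $B$, $\ell$, $\mu$, or $R_\ell(\mu)$.*

*Proof.* In stage $k=1,2,\ldots$, run Algorithm 1 for every permitted pair $(\ell,R)$ with $R\ell^5\le2^k$. After each run, compute the residual $\bar c$ of its output. Return the greedy policy if

$$\bar c<1\qquad\text{and}\qquad\frac{2\bar c}{1-\bar c^2}\max_iU(i)\le\epsilon. \tag{12}$$

Lemma 1 shows that any returned policy is proper and $\epsilon$-optimal. Since $R$ ranges over powers of two, stage $k$ costs $\sum_\ell O(m2^k/\ell^2)=O(m2^k)$ operations.

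Take $\mu$ and $\ell$ as in the statement, and let $R$ be the least power of two with $R\ge R_\ell(\mu)$. In the corresponding run, $U\ge J^*$ holds initially because $M>B$. It is preserved because $T$ is monotone and rounding is upward.

By Theorem 1, the output lies between $J^*$ and $J^*+2^{-3\ell}$. So does $TU$, and hence $\bar c\le2^{-3\ell}$. The second expression in (12) is at most $3\cdot2^{-2\ell}<\epsilon$, so the test succeeds. This run occurs by the first stage with $2^k\ge R\ell^5$, and summing the costs of the stages proves the bound. □

Choosing the least permitted $\ell$ and applying Lemma 2 gives the following.

**Corollary 1.** *Under the assumptions of Theorem 2, the same algorithm takes:*

- *$\tilde O(m)$ operations on deterministic problems;*
- *$\tilde O(mH)$ operations if an optimal policy takes at most $H$ expected steps from every state;*
- *$\tilde O(m\sigma^2)$ operations if, for some optimal policy, the outcomes of each chosen action differ in $J^*$ by at most $\sigma\ge1$.*

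## Tightness of the bounds

One family of problems shows both that the factor $R$ is needed and that no choice of Gauss-Seidel orderings can match Theorem 2. Call a sequence of backups a *pass* if it contains each state at most once.

**Theorem 3.** *For all integers $k\ge1$ and $n\ge4k$, there is a unit-cost SSP problem with $n$ non-goal states, $m=2n$, and recovery time $O(k^2\ell)$ whenever $2^\ell>B$, that has the following property. Suppose the initial cost vector is at least $J^*+4\epsilon$ everywhere, or at most $J^*-4\epsilon$ everywhere. Then every sequence of backups that brings it within $\epsilon$ of $J^*$:*

1. *has length $\Omega(nk^2)$, and*
2. *cannot be divided into fewer than $3n/8$ passes.*

*Proof.* The states are $1,\ldots,n$ and the goal is 0. The only action moves down with probability $p=(k+1)/(2k+1)$ and up with probability $q=1-p$. An upward move from $n$ stays at $n$.

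The differences $D_i=J^*(i)-J^*(i-1)$ satisfy $pD_i=1+qD_{i+1}$, with $D_{n+1}=0$. Thus $0<D_i\le2k+1$, and Lemma 2 gives the recovery time.

Choose the sign of the error so that it is initially at least $4\epsilon$. A backup replaces the error at a state by its expectation at the next state, so errors remain nonnegative.

**1.** We use an energy argument, in the spirit of the cubic lower bound for moving mass on a line (Paterson et al. 2009). Fix a multiple $x$ of $4k$ with $0\le x\le n-4k$. Define

$$u(x+j)=\frac{\min\{j,\,4k-j\}}{2k},\qquad0\le j\le4k,$$

and let $u=0$ elsewhere. Whenever a state strictly between $x$ and $x+4k$ is backed up, apply the same averaging to $u$. By induction, the error is always at least $4\epsilon u$. So $u\le1/4$ at the end.

Initially, $2k+1$ states have $u\ge1/2$. The successive changes $\Delta$ made to $u$ therefore satisfy $\sum|\Delta|\ge k/2$.

Put $w_j=(1+1/k)^{-j}$, which lies in $[\exp(-4),1]$ for $0\le j<4k$, and consider

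$$\mathcal E=\sum_{j=0}^{4k-1}w_j\big(u(x+j+1)-u(x+j)\big)^2.$$

Initially, $\mathcal E\le1/k$. Since $w_{j-1}/(w_{j-1}+w_j)=p$, a backup of $x+j$ minimizes $\mathcal E$ in that coordinate and lowers it by $(w_{j-1}+w_j)\Delta^2$. Hence $\sum\Delta^2=O(1/k)$.

By the Cauchy–Schwarz inequality, this block receives $\Omega(k^3)$ backups. There are $\lfloor n/(4k)\rfloor$ blocks, and their interiors are disjoint.

**2.** Place a token at $n$ and read the backups in reverse order. Whenever the token's state is read, move the token by one random transition. The final error at $n$ equals the expected initial error at the token's last position, counting the error at the goal as zero. So the token must reach the goal with probability at least $3/4$.

Within a pass, the token stops as soon as it reverses direction, because it returns to a state that has already been read. Its net descent in the pass is thus at most the length of its initial run of downward moves. This length has expectation at most $p/q\le2$. With $s$ passes, we obtain $2s\ge3n/4$. □

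For $k=1$, Gauss-Seidel value iteration therefore needs $\Omega(n^2)$ backups, even if it chooses a new ordering for every sweep with full knowledge of $J^*$. The algorithm of Theorem 2 takes $\tilde O(n)$ operations. These lower bounds concern backups only, and do not apply to methods such as Gaussian elimination.

## Extensions

Recovery time measures progress by the cost-to-go. In some problems, every action makes progress in a different and unknown sense. Acyclic problems are the extreme case. A natural parameter for such problems is

$$\rho=\max_\mu\,(\text{spectral radius of }P_\mu),$$

which is less than 1 exactly when all policies are proper. It bounds the asymptotic convergence rate of value iteration. Finite-time bounds based on weighted maximum norms (Tseng 1990) also depend on the range of the weights. For weights that attain a rate near $\rho$, that range can be exponential in $n$. A simpler relative threshold removes this dependence.

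**Theorem 4.** *If the smallest action cost is 1 and $\rho<1$, a certified $\epsilon$-optimal policy can be found deterministically in $O(m\ell^5/(1-\rho))$ operations, where $\ell=\Theta\big(\log\frac{2mB}{\epsilon(1-\rho)}\big)$. Neither $\rho$ nor $B$ need be known.*

*Proof.* Use the parameters of Algorithm 1, restricted to $R\le2^\ell$. Begin with $U=0$ and an auxiliary vector $v=1$. While some state $i$ has $v(i)>0$ and

$$\max_{a\in A(i)}\sum_{j\in S}P^a_{ij}v(j)\le(1-\delta)v(i), \tag{13}$$

set $U(i)\leftarrow Q(i)$, and replace $v(i)$ by $(1-\delta)v(i)$ rounded down to a multiple of $\eta$.

Each state is updated at most $1+\ln(1/\eta)/\delta\le15R\ell$ times. Maintain the sums in (1) and (13) incrementally, with heaps over each state's actions and a list of the states eligible for an update. A run then takes $O(mR\ell^2)$ operations.

Suppose $R\ge1/(1-\rho)$ and $2^\ell>\max\{m,B,1/\epsilon\}$. When the loop ends, a policy attaining the maxima in (13) satisfies $P_\mu v\ge(1-\delta)v$. If $v\ne0$, its spectral radius is at least $1-\delta>\rho$, which is impossible. So the loop ends with $v=0$.

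After $t$ updates,

$$|U-J^*|\le Mv+t(M+1)\eta.$$

This holds initially, and (13) preserves it: rounding $U(i)$ contributes at most $\eta$, and rounding $v(i)$ contributes at most $M\eta$. Since $t\le15nR\ell$, the final error is at most $30\ell\,2^{-7\ell}\le2^{-3\ell-1}$. The residual is then at most $2^{-3\ell}$, so (12) holds. Searching over $(\ell,R)$ as in Theorem 2 completes the proof. □

## Conclusion

We have shown that an explicitly given SSP problem with positive costs and a proper policy can be solved, with a certificate, in time nearly proportional to its size times the recovery time of an optimal policy. Earlier analyses of Dijkstra-like methods identify conditions under which label setting, or a policy derived from it, is exact (Vladimirsky 2008; Bertsekas 2012; Arief, Akarma, and Irfan 2026). Our bound applies when setbacks occur, and grows with their duration. The residual test of Hansen and Abdoulahi (2015) makes it usable, because recovery time is a property of the unknown solution and each guess for it must be checked cheaply.

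We have not obtained the natural common strengthening of Theorems 2 and 4, in which progress may be measured in any way and is required only of an optimal policy. In particular, we do not know whether every SSP problem with an acyclic optimal policy can be solved in near-linear time. We also leave open the treatment of frequent resets and the integration of this ordering with forward heuristic search. The algorithms have not been evaluated experimentally.
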